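# Counting Turns: Limits of Sufficient Dimension Reduction for Wrapped Monotone Links under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Circular engression models an angle as a function of a noisy linear index, reduced modulo $2\pi$. Its population objective is known to recover the index. We determine how far this guarantee extends to efficient estimation, for strictly monotone links, Gaussian covariates and Gaussian pre-additive noise. The relevant quantity is the generative exponent $k^\star$: statistical query algorithms need order $d^{k^\star/2}$ samples in dimension $d$. Using the Ax–Schanuel theorem, we prove that a link making at most $m$ turns around the circle has $k^\star\le m$. This is half of what Gaussian quadrature would allow. For every sufficiently large $m$, we construct a smooth, strictly increasing link with exactly $m$ turns and $k^\star=m$. The worst-case sample exponent is therefore $m/2$, with the lower bound holding in the statistical query model. Real analytic links behave differently. With finitely many turns they have $k^\star\le2$. With unlimited turns and a large slope bound $L$, their largest exponent has order $L^2$ at a fixed noise level.

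## 1 Introduction

Many angular responses, such as the phase of an oscillator or the orientation of a rotating body, are real quantities observed modulo $2\pi$. Pathak, Roy and Chakraborty (2026) introduced ANGLE, a generative regression framework for such data. It contains bounded models, whose link stays in $[0,2\pi)$, and wrapped models, whose link may go around the circle many times. Their Theorem 4 on sufficient dimension reduction (SDR) treats both alike. Under correct specification and an injectivity condition, minimizing the generalized circular energy score (GCES) recovers the index direction. That result concerns the population and leaves the cost of finding the direction open.

As a motivating example, let $Z\sim\mathcal N(0,1)$ be the index and take

$$g(z)=4\,\mathrm{sgn}(z)\arccos\big(e^{-z^2/4}\big).\tag{1.1}$$

This link is analytic and strictly increasing, and it makes two turns. If $g(Z)$ were observed, least squares would find the index. For $Y=g(Z)\bmod2\pi$, however, $\mathbf E[Z\mid Y]=0$. No function of the angle is correlated with the covariates, and sliced inverse regression (Li, 1991) sees nothing. We ask how many moments of the index a monotone link can hide with $m$ turns.

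Our contributions, for Gaussian covariates and the noise specified in Sec. 2, are the following.

(a) *A bound for all monotone links.* At most $m-1$ consecutive moments, starting from the first, can be hidden with $m$ turns (Theorem 1).

(b) *A matching construction.* For every sufficiently large $m$, a smooth increasing link with $m$ turns hides the first $m-1$ moments (Theorem 2). Statistical query (SQ) algorithms then need order $d^{m/2}$ samples, even if the link is known (Corollary 1).

(c) *The role of analyticity.* An analytic monotone link with finitely many turns cannot hide both of the first two moments. With unlimited turns, the squared slope takes the place of the number of turns (Theorem 3).

### 1.1 Background

ANGLE extends engression (Shen and Meinshausen, 2025) to the circle. The generative exponent is due to Damian, Pillaud-Vivien, Lee and Bruna (2024), who proved the sample complexity bounds that we use. They showed that polynomial links have exponent at most 2. They also constructed smooth, non-monotone links of every higher exponent, and we borrow their idea of moving a level set along a curve that preserves its moments. Damian, Lee and Bruna (2025) extended the theory to multi-index models and bounded the exponent by 2 for piecewise linear links. To our knowledge, no sharp relation between the exponent and the number of preimages was known.

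The classical benchmark is Gaussian quadrature. A law with $m$ atoms can match $2m-1$ Gaussian moments and no more, a fact that underlies the SQ bounds of Diakonikolas, Kane and Stewart (2017). In our setting it gives only $k^\star\le2m$.

The wrapped linear link is the continuous learning with errors problem of Bruna, Regev, Song and Tang (2021). Its conditional laws are discrete Gaussians, which match moments approximately (see also Diakonikolas and Kane, 2022). Its exponent is 1, so its hardness requires a slope that grows with $d$. Our links are fixed as $d$ grows, and they match moments exactly.

### 1.2 Organization and Notations

Sec. 2 gives the model and relates the exponent to the GCES. Sec. 3 states the results, and Sec. 4 discusses their scope. All proofs are in the Appendix.

We write $\gamma$ for the standard Gaussian measure, $\phi$ for its density, and $\gamma(p)=\int p\,d\gamma$. The orthonormal Hermite polynomials are $h_l$. The space $\Pi_k$ of real polynomials of degree at most $k$ carries the $L^2(\gamma)$ norm. We put $\iota=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

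## 2 Methodology

Let $X\sim\mathcal N(0,I_d)$, let $\beta$ be a unit vector, and put $Z=\beta^\top X$. We observe

$$Y=\big(g(Z+\sigma\xi)+\eta\big)\bmod2\pi,\tag{2.1}$$

where $X,\xi,\eta$ are independent. The following assumption is in force throughout.

**Assumption 1.** *The link $g:\mathbb R\to\mathbb R$ is continuous and strictly monotone, $\sigma\ge0$, and $\xi\sim\mathcal N(0,1)$. Moreover $\mathbf Ee^{\iota r\eta}\ne0$ for every $r\in\mathbb Z$.*

Taking $\eta=0$ gives the pre-additive ANGLE model with Gaussian noise. Taking $\sigma=0$ and, for instance, $\eta\sim\mathcal U(-1,1)$ gives a post-additive model with bounded noise.

**Definition 1.** *The number of turns of $g$ is $T(g)=(\sup g-\inf g)/(2\pi)$. The generative exponent $k^\star$ is the least $l\ge1$ for which $\mathbf E[h_l(Z)\mid Y]$ is not almost surely zero.*

The bounded ANGLE classes have $T(g)\le1$.

To relate $k^\star$ to the ANGLE objective, write the GCES of a forecast $\mathbf P$ at $y$ as

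$$\mathbf E\,\mathcal F(y-\Theta)-\tfrac12\mathbf E\,\mathcal F(\Theta-\Theta'),$$

with $\Theta,\Theta'$ independent draws from $\mathbf P$. We take an even kernel $\mathcal F(u)=-\sum_rb_re^{\iota ru}$ with summable coefficients and $b_r>0$ for $r\neq0$. The chordal distance is an example. For a unit vector $w$, let $\mathcal R(w)$ be the least expected GCES among forecasts depending only on $w^\top X$. Let $\mathcal R_0$ be the least among constant forecasts.

**Lemma 1 (Population objective).**

*(A) Model (2.1) has the same exponent as the noiseless model with link $g(\sqrt{1+\sigma^2}\;\cdot)$.*

*(B) If $k^\star<\infty$, there are constants $\mathcal E_l\ge0$, with $\mathcal E_{k^\star}>0$, such that*
$$\mathcal R(w)=\mathcal R_0-\sum_{l\ge k^\star}\mathcal E_l\,(w^\top\beta)^{2l}.$$

Population recovery therefore holds in all our examples, since the minimizers of $\mathcal R$ are exactly $\pm\beta$. But the objective is flat to order $2k^\star$ at directions orthogonal to $\beta$.

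## 3 Sufficient Dimension Reduction with Wrapped Links

### 3.1 The Number of Turns

**Theorem 1 (Upper bound).** *If $T(g)<\infty$, then $k^\star\le\max\{1,\lfloor T(g)\rfloor\}$.*

The proof also covers non-monotone models $Y=f(Z)$. Suppose the preimage of some open interval consists of $\mu\ge1$ disjoint intervals, each mapped homeomorphically onto it. Then $k^\star\le\mu$. The improvement over the quadrature bound arises because a whole family of conditional laws must match moments, and their mixture must be exactly Gaussian.

**Theorem 2 (Sharpness).** *There is an absolute constant $m_0$ with the following property. For every integer $m\ge m_0$, and every $\sigma$ and $\eta$ as in Assumption 1, there is a strictly increasing $g\in C^\infty(\mathbb R)$, with all derivatives bounded, such that $T(g)=m$ and $k^\star=m$.*

So for large $m$, exponent $m$ is attained with exactly $m$ turns, and with no shorter range.

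### 3.2 Analytic Links

Pathak et al. (2026) assume real analytic links in their extrapolation theory. For SDR, the effect of that assumption depends on whether the range is bounded.

**Theorem 3 (Analytic links).**

*(A) If $g$ is real analytic on $\mathbb R$ and $T(g)<\infty$, then $k^\star\le2$. For $\sigma=0$, the link (1.1) attains this bound.*

*(B) Let $L^2(1+\sigma^2)\ge C$. Every $L$-Lipschitz link has $k^\star\le CL^2(1+\sigma^2)$. Some real analytic, strictly increasing, $L$-Lipschitz link has $k^\star\ge cL^2(1+\sigma^2)$.*

### 3.3 Sample Complexity

The oracle $\mathrm{VSTAT}(n)$ answers a $[0,1]$-valued query of mean $p$ with error at most $\sqrt{p(1-p)/n}+1/n$. It models access to $n$ samples.

We use two results of Damian et al. (2024, Theorems 3.2 and 1.3). Both concern a fixed law of $(Z,Y)$ with finite exponent, as $d\to\infty$.

- An algorithm that makes polynomially many queries to $\mathrm{VSTAT}(n)$ and attains a fixed positive overlap $|\widehat\beta^\top\beta|$ requires $n=\Omega(d^{k^\star/2})$.
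- A polynomial-time estimator attains any fixed accuracy, up to sign and with high probability, from $O(d^{\max\{1,k^\star/2\}})$ samples.

Combining these with Theorems 1–3 gives the following. The implied constants depend on the link and the noise.

**Corollary 1.** *Fix $m\ge m_0$ and let $d\to\infty$.*

*(A) For every link with at most $m$ turns, $O(d^{m/2})$ samples suffice to estimate $\pm\beta$ in polynomial time. If the link is real analytic, $O(d)$ suffice.*

*(B) For the link of Theorem 2, every algorithm that attains a fixed positive overlap with polynomially many queries to $\mathrm{VSTAT}(n)$ requires $n=\Omega(d^{m/2})$. This holds even if the link and the noise laws are known.*

## 4 Discussion

Population SDR does not distinguish bounded from wrapped links, but efficient SDR does. For smooth monotone links, an SQ guarantee of order $d^a$, with $a$ independent of the link, is impossible without a further restriction. Bounding the number of turns or the slope is enough. Analyticity alone is not.

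Our results have several limits. The constant $m_0$ is not computed. Theorem 1 is also sharp for $m=1,2$, but for $3\le m<m_0$ we do not prove sharpness. The lower bound concerns SQ algorithms and specially constructed links, so it says nothing about typical links. Non-Gaussian covariates, non-Gaussian pre-additive noise and the optimal constant in Theorem 3(B) remain open.

## Appendix A. Mathematical Proofs

### A.1 Auxiliary Lemmas

These lemmas serve the proof of Theorem 2. They show that the zeros of solutions of Hermite's equation form a moving quadrature rule that is almost exact. Sec. A.4 corrects it to an exact rule with $m$ nodes.

Put $k=m-1$ and $M=k+4$, with $M$ large, and let

$$\alpha(x)=e^{-x^2/4},\qquad\kappa=e^{-M^{1/4}}.$$

We use three comparisons:

- $a\lesssim b$ means $|a|\le M^Cb$;
- $a\gtrsim b$ means $a\ge M^{-C}b$;
- $a\ll b$ means $|a|\le e^{-cM^{1/3}}b$.

For a polynomial, or a linear functional on $\Pi_k$, the norm replaces $|a|$. Note that $M^C\kappa\to0$, while any quantity $\ll1$ is $o(M^{-C}\kappa)$.

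We need some classical facts (Szegő, 1975, Sec. 3.4 and Theorem 6.32). The zeros $a_i$ of $h_M$ lie in $(-2\sqrt M,2\sqrt M)$, and the extreme ones are within $O(M^{-1/6})$ of the endpoints. Gaussian quadrature gives

$$\|P\|^2=\sum_iP(a_i)^2/h_M'(a_i)^2,\qquad\deg P<M.\tag{A.1}$$

Cramér's inequality states that $|h_l|\le1.09/\alpha$ (Abramowitz and Stegun, 1964, 22.14.17). Since $(h_l\phi)'=-\sqrt{l+1}\,h_{l+1}\phi$, it implies

$$(p\phi)^{(i)}(x)\lesssim\|p\|\,\alpha(x),\qquad p\in\Pi_k,\quad i=0,1,2.\tag{A.2}$$

**Lemma A.1 (Phase function).** *There is a smooth, positive, even function $A$, increasing in $|x|$, with the following properties. Put $N(x)=\frac{k+1}2+\int_0^x1/A$ and $\Lambda=N^{-1}$. For every real $y$, the function*
$$u_y(x)=e^{x^2/4}\sqrt{A(x)}\,\sin\pi(N(x)-y)$$
*solves $u''-xu'+Mu=0$, and so extends to an entire function. Moreover:*

*(A) $u_0=c_Mh_M$ with $c_M^{\pm1}\lesssim1$. The zeros of $h_M$ are $a_i=\Lambda(i)$ for $-1\le i\le k+2$. Also $\Lambda(k+1-v)=-\Lambda(v)$.*

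*(B) For $|x|\le2\sqrt M$, we have $cM^{-1/2}\le A\le CM^{-1/6}$, $|A'|\le C$, and $|h_M|+|h_M'|\gtrsim1/\alpha$.*

*(C) For $v\in[-1,3]$, we have $\Lambda(v)=-2\sqrt M+O(M^{-1/6})$ and $\Lambda'(v)\ge cM^{-1/6}$. Hence $\alpha(\Lambda(v))\ll\alpha(\Lambda(v'))$ when $v+\frac14\le v'\le3$.*

*Proof.* We use the Nicholson-type integral for parabolic cylinder functions (DLMF, §12.12) and verify what we need. Put $q=M+\frac12-\frac{x^2}4$ and

$$A_0(x)=\int_0^1e^{sx^2/2}\mu(s)\,ds,\qquad\mu(s)=s^{-1/2}(1-s)^M(1+s)^{-M-1}.$$

Direct differentiation gives

$$A_0'''+4qA_0'+2q'A_0=x\int_0^1\partial_s\big[2(s^3-s)\mu(s)e^{sx^2/2}\big]ds=0.$$

So $2A_0A_0''-A_0'^2+4qA_0^2$ is constant. It has order 1, because $A_0(0)$ has order $M^{-1/2}$ and $0<A_0''(0)\le A_0(0)$. Let $A$ be the positive multiple of $A_0$ for which this constant is $4\pi^2$. Then $\rho=\sqrt A$ solves $\rho''+q\rho=\pi^2\rho^{-3}$. Therefore $\rho e^{\pm\iota\pi N}$ solve $\psi''+q\psi=0$, which is the stated equation for $u=e^{x^2/4}\psi$. The Wronskian is

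$$u_{y'}'u_y-u_{y'}u_y'=\pi\sin\pi(y'-y)\;e^{x^2/2}.\tag{A.3}$$

We have $\frac{1-s}{1+s}\le e^{-2s-2s^3/3}$. So for $|x|\le2\sqrt M$ the integrand of $A_0$ is at most $s^{-1/2}e^{-2Ms^3/3}$. Together with $A\ge A(0)$, this gives the bounds on $A$ and $A'$.

The solution $u_0$ has the parity of $M$, so it is a multiple of $h_M$. The range of $N$ is symmetric about $(k+1)/2$ and contains exactly $M$ integers, which identifies the zeros. Taking $P=1$ in (A.1) gives
$$c_M^2\sum_iA(a_i)e^{-a_i^2/2}=\pi^2.$$
Some zero lies within $CM^{-1/6}$ of the origin, so $c_M^{\pm1}\lesssim1$. The last bound in (B) follows from (A.3) and $|u_{1/2}|+|u_{1/2}'|\lesssim1/\alpha$.

The first claim in (C) follows from the location of $a_{-1}$ and from $\Lambda'=A\circ\Lambda\le CM^{-1/6}$. At these points $x^2\ge4M-CM^{1/3}$. The integrand of $A_0$ is then at least $cs^{-1/2}$ for $s\le M^{-1/3}$, which gives the lower bound on $\Lambda'$. ∎

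For $|y|\le\frac12$, define

$$x_j=x_j(y)=\Lambda(j+y)\quad(0\le j\le k+1),\qquad\omega(x)=\omega_y(x)=\frac1{\sqrt{M!}}\prod_{j=1}^k(x_j-x).$$

Put $\alpha_j=\alpha(x_j)$, $\epsilon=\alpha_0$ and $\epsilon_0=\alpha(a_0)$. A dot denotes differentiation in $y$. By Lemma A.1(B), $cM^{-1/2}\le\dot x_j\le1$.

**Lemma A.2 (Interpolation).** *Let $0\le y\le\frac12$.*

*(A) $\|\omega\|+\|\dot\omega\|\lesssim1$, and $\omega\gtrsim1/\alpha$ on $[x_0,x_0+\kappa]$.*

*(B) The Lagrange basis polynomials for $\{x_0,\dots,x_k\}$, and those for $\{x_1,\dots,x_k\}$, satisfy $\|\ell_j\|\lesssim\alpha_j$.*

*(C) $p(x)\lesssim\|p\|\,\omega(x)$ for all $p\in\Pi_k$ and $x\le x_0+\kappa$.*

*Proof.* For $|x|\le2\sqrt M$, put
$$\Omega(x)=(M!)^{-1/2}\prod_i\max(|x-a_i|,M^{-2}).$$
Then $\Omega\gtrsim|h_M|+|h_M'|\gtrsim1/\alpha$, and $\Omega(a_i)=M^{-2}|h_M'(a_i)|$.

Let $P=(M!)^{-1/2}\prod_{j\in S}(x-x_j)$, where $S\subset\{0,\dots,k\}$ omits one or two indices. By interlacing, the counting functions of the zeros of $P$ and of $h_M$ differ by $O(1)$. The function $s\mapsto\log\max(|x-s|,M^{-2})$ has supremum norm and total variation $O(\log M)$ on $[-2\sqrt M,2\sqrt M]$. Integration by parts therefore gives $P(x)\lesssim\Omega(x)$. It also gives $|P(x)|\gtrsim\Omega(x)$ when $x$ is at least $M^{-2}$ from the zeros of $P$.

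Thus $\|P\|\lesssim1$ by (A.1), and $|P|\gtrsim1/\alpha$ at such points. This proves (A). It also proves (B), since each $\ell_j$ has the form $P/P(x_j)$.

For (C), let $P_j$ omit only the index $j$, and write $p=\sum_{j=0}^kp(x_j)P_j/P_j(x_j)$. The coefficients are $\lesssim\|p\|$ by (A.2), and $|P_j|\le\omega$ on $(-\infty,x_0+\kappa]$. ∎

**Lemma A.3 (Approximate quadrature).** *There is a smooth $\tau:[0,\frac12]\to[0,\frac12]$ with $\dot\tau>0$, $\tau(0)=0$ and $\tau(\frac12)=\frac12$, such that the functional*
$$R_y(p)=\sum_{j=0}^{k+1}(p\phi)(x_j)\,\dot x_j-\dot\tau(y)\,\gamma(p),\qquad p\in\Pi_k,$$
*satisfies $R_y\ll\epsilon_0$ and $\dot R_y\ll\epsilon_0$. Also $R_0$ vanishes on odd polynomials.*

*Proof.* We first show that $|u_y(x+\iota t)|$ is strictly increasing in $|t|$ when $|x|<2\sqrt M$. The function $v(t)=e^{-\iota xt/2}u_y(x+\iota t)$ solves
$$v''+tv'=(M-x^2/4-\iota xt/2)\,v.$$
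So the even function $f=|v|^2$ satisfies
$$f''+tf'=2|v'|^2+2(M-x^2/4)f>0.$$
Hence $e^{t^2/2}f'$ is strictly increasing and vanishes at 0, which proves the claim. In particular, $u_y$ has no nonreal zeros in this strip.

Let $b_-=\Lambda(-\frac14)$ and $b_+=\Lambda(k+\frac74)$. For $0\le y\le\frac12$, the zeros of $u_y$ between these points are $x_0,\dots,x_{k+1}$. By Lemma A.1,
$$|u_y(b_\pm)|\gtrsim1/\alpha(b_\pm),\qquad\alpha(b_\pm)\ll\epsilon_0.$$
Divide (A.3) by $u_y^2$ and integrate along $z=b_\pm+\iota t$. The monotonicity just proved gives

$$u_{y'}(z)/u_y(z)\lesssim1\quad\text{on both lines, for every real }y'.\tag{A.4}$$

Given $p\in\Pi_k$, let $F\in\Pi_{k-1}$ solve $F'-xF=p-\gamma(p)$. Expanding in Hermite polynomials shows that $\|F\|\le\|p\|$. At a zero of $u_y$ we have $u_y''=xu_y'$, so

$$\operatorname*{Res}_{x_j}\frac F{u_y^2}=\frac{p(x_j)-\gamma(p)}{u_y'(x_j)^2}=\frac{\sqrt{2\pi}}{\pi^2}\big(p(x_j)-\gamma(p)\big)\phi(x_j)\dot x_j.$$

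Integrate $F/u_y^2$ around tall rectangles with vertical sides on the two lines. For fixed $M$, consider the part of the strip between the lines where $|t|\ge1$. There $|u_y|$ is bounded below, and $h_M/u_y$ is bounded by (A.3). Since $F/h_M\to0$ at infinity, the horizontal sides contribute nothing in the limit.

On the vertical lines, Lagrange interpolation and (A.1) give

$$\Big|\frac{F(z)}{h_M(z)}\Big|\le\|F\|\Big(\sum_i|z-a_i|^{-2}\Big)^{1/2}\lesssim\frac{\|p\|}{1+|t|}.$$

As $h_M$ has only real zeros, $|h_M(z)|\gtrsim(1+|t|)/\alpha(b_\pm)$. With (A.4), this yields
$$F/u_y^2\lesssim\|p\|\,\alpha(b_\pm)(1+|t|)^{-2}.$$
The $y$-derivative obeys the same bound, because $\dot u_y=\pi u_{y+1/2}$.

This proves both estimates with $\tau$ replaced by $\tau_0(y)=\sum_{j=0}^{k+1}\gamma([a_j,x_j(y)])$. At $y=\frac12$, these intervals and their mirror images tile $[\Lambda(-\frac12),\Lambda(k+\frac32)]$. So $2\tau_0(\frac12)=1-O(\epsilon_0^2)$. Put $\tau=\tau_0/(2\tau_0(\frac12))$. Since $\dot\tau_0,\ddot\tau_0\lesssim1$, the estimates persist. The last assertion follows from the symmetry of $a_0,\dots,a_{k+1}$. ∎

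Define the functional

$$\begin{aligned}V_y(p)&=\tau(y)\gamma(p)-\sum_{j=1}^k\int_{a_j}^{x_j}p\,d\gamma\\&=\int_{a_0}^{x_0}p\,d\gamma+\int_{a_{k+1}}^{x_{k+1}}p\,d\gamma-\int_0^yR_s(p)\,ds.\end{aligned}\tag{A.5}$$

By (A.2), $V_y\lesssim y\epsilon$ and $\dot V_y\lesssim\epsilon$. The next lemma will let a single node, arriving from $-\infty$, replace both $x_0$ and $x_{k+1}$.

**Lemma A.4 (Signs at the edge).** *Let $0<y\le\frac14$, $G(y)=V_y(\omega_y)$ and $\lambda=C\log M$, with $C$ large enough.*

*(A) $0\le\dot\omega\le\lambda\omega$ on $(-\infty,x_0+\kappa]$.*

*(B) $G\gtrsim y^2\epsilon$ and $\dot G-\lambda G\gtrsim y\epsilon$.*

*(C) The positive part of $G-\int_{-\infty}^{x_0}\omega\,d\gamma$ is $\ll\epsilon$.*

*Proof.* For now allow $|y|\le\frac14$, and let $x\le\Lambda(y+\frac12)$. We have $\dot\omega(x)/\omega(x)=\sum_{j=1}^k\dot x_j/(x_j-x)$. Recall that $A$ increases in $|x|$. If $x_j\le0$, this gives $x_j-x\ge(j-\frac12)\dot x_j$. If $x_j>0$, it gives $\dot x_j\le x_{j+1}-x_j$, and we also have $x_j-x\ge\sqrt M$. The sum therefore lies in $[0,\lambda]$, which proves (A).

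For $|s|,|y|\le\frac14$, put
$$K(s,y)=(\omega_y\phi)(\Lambda(s))\,\Lambda'(s)>0.$$
We have just shown that $0\le\partial_y\log K\le\lambda$. In the other variable,

$$\partial_s\log K=\Lambda'(s)\Big[|\Lambda(s)|-\sum_{j=1}^k\frac1{x_j(y)-\Lambda(s)}\Big]+A'(\Lambda(s)).$$

The terms $j=1,2$ of the sum are $O(M^{1/6})$. For $j\ge3$, the denominator is at least $a_{j-1}-a_1$. Hermite's equation gives $\sum_{i\ne1}(a_1-a_i)^{-1}=a_1/2$, and hence
$$\sum_{i\ge2}(a_i-a_1)^{-1}=\sqrt M+O(M^{1/6}).$$
By Lemma A.1, it follows that $\partial_s\log K\ge\varrho:=cM^{1/3}$. Note that $\lambda/\varrho\to0$.

Now let $y>0$. Since $\omega_y(-x)=(-1)^k\omega_{-y}(x)$, equation (A.5) gives $G=G_0-\int_0^yR_s(\omega_y)\,ds$, where

$$G_0(y)=\int_0^y\big[K(s,y)+(-1)^kK(-s,-y)\big]ds.$$

Put $K_\pm=K(\pm y,\pm y)$. Lemma A.2(A) gives $K_+\gtrsim\epsilon$. As $K$ increases in both variables,

$$0\le G_0\le\int_{-y}^yK(s,y)\,ds\le\min\Big\{\frac{K_+}\varrho,\ \int_{-\infty}^{x_0}\omega\,d\gamma\Big\}.\tag{A.6}$$

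If $k$ is even, differentiation gives $\dot G_0\ge K_+-\lambda K_+/\varrho$. If $k$ is odd, it gives
$$\dot G_0\ge K_+-K_-\ge K_+(1-e^{-2\varrho y})\ge\tfrac12K_+\min(1,\varrho y),$$
while $G_0\le K_+\min(1,\varrho y)/\varrho$. So in both cases, with $\nu=k\bmod2$,

$$\dot G_0-\lambda G_0\gtrsim y^\nu\epsilon.$$

On $[y-y/M,y]$, $\epsilon$ varies by a bounded factor. Integrating over this interval gives $G_0\gtrsim y^{1+\nu}\epsilon$.

Finally, $R_s(\omega_y)\ll y^\nu\epsilon_0$ for $0\le s\le y$. For odd $k$, this uses $R_0(\omega_0)=0$ and the bounds on $\dot R$ and $\dot\omega$. Also $\int_0^yR_s(\dot\omega_y)\,ds\ll y\epsilon_0$. Therefore
$$G-G_0\ll y^{1+\nu}\epsilon_0,\qquad\dot G-\dot G_0\ll y^\nu\epsilon_0.$$
Since $\epsilon_0\le\epsilon$, part (B) follows, and (A.6) gives (C). ∎

### A.2 Proof of Lemma 1

*Proof of (A).* By uniqueness of Fourier coefficients, $\mathbf E[h_l(Z)\mid Y]=0$ exactly when $\mathbf E[h_l(Z)e^{\iota rY}]=0$ for all $r\in\mathbb Z$. Put $S=(Z+\sigma\xi)/\sqrt{1+\sigma^2}$. Mehler's identity gives $\mathbf E[h_l(Z)\mid S]=(1+\sigma^2)^{-l/2}h_l(S)$. Hence

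$$\mathbf E[h_l(Z)e^{\iota rY}]=(1+\sigma^2)^{-l/2}\;\mathbf E[e^{\iota r\eta}]\;\mathbf E\big[h_l(S)e^{\iota rg(\sqrt{1+\sigma^2}S)}\big].$$

The first two factors are nonzero. ∎

*Proof of (B).* Let $\widehat{\mathbf P}_r$ denote the circular moments of $\mathbf P$. The expected score of $\mathbf P$ under $\mathbf Q$ is
$$\tfrac12\sum_rb_r\big(|\widehat{\mathbf P}_r-\widehat{\mathbf Q}_r|^2-|\widehat{\mathbf Q}_r|^2\big).$$
So $\mathcal R(w)=-\frac12\sum_rb_r\,\mathbf E\big|\mathbf E[e^{\iota rY}\mid w^\top X]\big|^2$. Mehler's identity and Parseval's identity give the expansion, with $\mathcal E_l=\frac12\sum_{r\ne0}b_r|\mathbf E[h_l(Z)e^{\iota rY}]|^2$. ∎

From now on we take $\sigma=0$ and $\eta=0$. Replacing $Y$ by $-Y$ if necessary, we also take $g$ increasing.

### A.3 Proof of Theorem 1

We use the following theorem of Ax (1971). *Let $f_1,\dots,f_s$, with $s\ge1$, be holomorphic on a disc, and suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb C(f_1,\dots,f_s,e^{f_1},\dots,e^{f_s})$ has transcendence degree at least $s+1$ over $\mathbb C$.*

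Put $\mu=\max\{1,\lfloor T(g)\rfloor\}$. Over some open arc $J$, the map $g\bmod2\pi$ has exactly $\mu$ inverse branches $\theta_1(y),\dots,\theta_\mu(y)$. They are continuous and injective.

Suppose that $k^\star>k$ for some integer $k\geq1$, and let $F\in\Pi_{k-1}$. Then $F'-xF$ is a combination of $h_1,\dots,h_k$, so it is uncorrelated with every event $\{Y\in[y,y']\}$. Since $(F\phi)'=(F'-xF)\phi$, we obtain

$$\sum_jF(\theta_j(y))\,\phi(\theta_j(y))\ \text{ is constant on }J.\tag{A.7}$$

For a non-monotone link, decreasing branches enter with a minus sign, and the argument below is unchanged.

Assume that $k^\star>\mu$. For suitable constants $C_l$, the analytic set

$$\Big\{\vartheta\in\mathbb C^\mu:\ \sum_j\vartheta_j^{\,l}e^{-\vartheta_j^2/2}=C_l\ \text{ for }0\le l<\mu\Big\}$$

then has a non-isolated point with distinct coordinates. The set has positive dimension there. It therefore contains a nonconstant holomorphic disc $t\mapsto\vartheta(t)$ with distinct coordinates.

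The $\mu$ equations form a Vandermonde system for the exponentials. So each $e^{-\vartheta_j^2/2}$ belongs to the field $\mathbb K=\mathbb C(\vartheta_1,\dots,\vartheta_\mu)$.

Choose a maximal subfamily of the functions $-\vartheta_j^2/2$ that is linearly independent over $\mathbb Q$ modulo constants. Its size $s$ is at least 1. Every $\vartheta_j$ is algebraic over the field this subfamily generates, so $\mathbb K$ has transcendence degree at most $s$. But $\mathbb K$ contains the subfamily and its exponentials, which contradicts Ax's theorem. ∎

### A.4 Proof of Theorem 2

We use the notation of Sec. A.1. For $\theta=(\theta_0,\dots,\theta_k)$, define a functional on $\Pi_k$ by

$$\Psi(\theta)(p)=\int_{-\infty}^{\theta_0}p\,d\gamma+\sum_{j=1}^k\int_{a_j}^{\theta_j}p\,d\gamma.$$

We seek increasing functions $\theta_j(y)$, for $0<y\le\frac12$, such that

$$\Psi(\theta(y))=\tau(y)\,\gamma\quad\text{on }\Pi_k.\tag{A.8}$$

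The Jacobian of $\Psi$ is a Vandermonde matrix with columns scaled by $\phi(\theta_j)$. It is invertible whenever the nodes are distinct.

Put $\theta_j^*=-\theta_{k-j}$. Since $a_{k+1-j}=-a_j$, reflecting and taking complements shows that

$$\Psi(\theta)=t\gamma\quad\Longrightarrow\quad\Psi(\theta^*)=(1-t)\gamma.\tag{A.9}$$

Write $\Delta_j=\theta_j-x_j$, and put

$$\delta=\max_j|\Delta_j|,\qquad D=\sum_j\alpha_j|\Delta_j|,\qquad D_1=\sum_j\alpha_j|\dot\Delta_j|.$$

In Step 1 the index $j$ runs over $0,\dots,k$. In Steps 2 and 3 it runs over $1,\dots,k$. In each step, $\ell_j$ is the corresponding Lagrange basis.

**Step 1: the range $\frac14\le y\le\frac12$.** Here $\epsilon_0\ll\min_j\alpha_j$, by Lemma A.1(C). Equation (A.8) reads

$$\sum_j\int_{x_j}^{\theta_j}p\,d\gamma=W_y(p):=V_y(p)-\int_{-\infty}^{x_0}p\,d\gamma.\tag{A.10}$$

By (A.5) and (A.2), $W_y\lesssim\epsilon_0$ and $\dot W_y\lesssim\epsilon_0$. Taking $p=\ell_i$ turns (A.10) into the fixed-point equation

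$$\Delta_i=\frac1{\phi(x_i)}\Big[W_y(\ell_i)-\sum_j\int_{x_j}^{x_j+\Delta_j}\big\{(\ell_i\phi)(x)-(\ell_i\phi)(x_j)\big\}dx\Big].$$

Work in the norm $D$, on the ball $D\le\kappa\min_j\alpha_j$. By (A.2) and Lemma A.2(B), the right side has Lipschitz constant $\lesssim\kappa$ there. Its value at $\Delta=0$ has norm $\lesssim\epsilon_0$. So the ball contains a unique solution, and this solution has $D\lesssim\epsilon_0$ and $\delta\ll1$.

The solution is smooth in $y$, by the implicit function theorem. At $y=\frac12$ the reference nodes $x_0,\dots,x_k$ are symmetric. Uniqueness and (A.9) then give $\theta(\frac12)=\theta(\frac12)^*$.

Differentiating (A.10) with $p$ fixed gives

$$\sum_j(p\phi)(x_j)\dot\Delta_j+\sum_j\big[(p\phi)(\theta_j)-(p\phi)(x_j)\big]\dot\theta_j=\dot W_y(p).$$

Taking $p=\ell_i$ and summing over $i$ yields $D_1\lesssim\epsilon_0+D+\kappa D_1$. Hence $D_1\lesssim\epsilon_0$, so $\dot\Delta_j\ll1$ and $\dot\theta_j>0$.

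**Step 2: continuation to $0<y\le\frac14$.** Now $\epsilon\ll\alpha_j$ for $1\le j\le k$. Consider any solution of (A.8) such that

$$\delta\le\kappa,\qquad-\infty<\theta_0\le x_0+\kappa.\tag{A.11}$$

By Step 1, these inequalities hold strictly at $y=\frac14$. Put

$$I=\int_{-\infty}^{\theta_0}\omega\,d\gamma>0,\qquad B(p)=V_y(p)-\int_{-\infty}^{\theta_0}p\,d\gamma.$$

Lemma A.2(C) gives $B\lesssim y\epsilon+I$. Equation (A.8) says that $\sum_j\int_{x_j}^{\theta_j}p\,d\gamma=B(p)$. By (A.2), this implies

$$B(p)-\sum_j(p\phi)(x_j)\Delta_j\lesssim\|p\|\,\delta D.\tag{A.12}$$

Taking $p=\ell_i$ gives $D\lesssim y\epsilon+I$. Taking $p=\omega$ gives $G-I\lesssim\delta D$. Since $G\lesssim y\epsilon$ and $\delta\le\kappa$, we obtain in turn

$$I+D\lesssim y\epsilon,\qquad\delta\ll y,\qquad G-I\ll y^2\epsilon.\tag{A.13}$$

These estimates keep the solution away from the boundary of (A.11):

- They give $\delta<\kappa/2$.
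- By Lemma A.4(B), $I\ge G/2>0$. So $\theta_0$ is bounded below while $y$ is bounded away from zero.
- By Lemma A.2(A), $\int_{x_0}^{x_0+\kappa/2}\omega\,d\gamma\gtrsim\kappa\epsilon$. Lemma A.4(C) then forces $\theta_0<x_0+\kappa/2$.

The Jacobian is invertible throughout the region (A.11). The solution from Step 1 therefore continues smoothly to all $y\in(0,\frac14]$. As $y\downarrow0$, (A.13) gives $\theta_0\to-\infty$ and $\theta_j\to a_j$ for $j\ge1$.

**Step 3: monotonicity for $0<y\le\frac14$.** Differentiating (A.8) with $p$ fixed gives

$$(p\phi)(\theta_0)\dot\theta_0+\sum_j\big[(p\phi)(\theta_j)\dot\theta_j-(p\phi)(x_j)\dot x_j\big]=\dot V_y(p).\tag{A.14}$$

Let $\zeta=(\omega\phi)(\theta_0)\dot\theta_0$, which has the sign of $\dot\theta_0$. By Lemma A.2(C), the first term of (A.14) is $\lesssim\|p\||\zeta|$. Taking $p=\ell_i$ as in Step 1 gives $D_1\lesssim\epsilon+|\zeta|$.

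Next take $p=\omega$. We have $\omega(x_j)=0$ and $\dot\omega(x_j)=-\omega'(x_j)\dot x_j$. Taylor's formula, followed by (A.12) for $\dot\omega$, gives

$$\begin{aligned}\sum_j(\omega\phi)(\theta_j)\dot\theta_j&=-\sum_j(\dot\omega\phi)(x_j)\Delta_j+O\big(M^C\delta(D+D_1)\big)\\&=-B(\dot\omega)+O\big(M^C\delta(D+D_1)\big).\end{aligned}$$

Since $\dot G=\dot V_y(\omega)+V_y(\dot\omega)$, equations (A.13) and (A.14) yield

$$\zeta-\dot G+\int_{-\infty}^{\theta_0}\dot\omega\,d\gamma\ll y(\epsilon+|\zeta|).$$

By Lemma A.4(A), the integral lies in $[0,\lambda I]$. As $\dot G\lesssim\epsilon$, we get $\zeta\lesssim\epsilon$. Then $D_1\lesssim\epsilon$, so $\dot\theta_j>0$ for $j\ge1$. Finally, (A.13) and Lemma A.4(B) give

$$\zeta\ge\dot G-\lambda G-e^{-cM^{1/3}}y\epsilon>0.$$

Thus $\dot\theta_0>0$ as well.

**Step 4: the link.** Reparametrize by $t=\tau(y)$, and extend to $t\in(0,1)$ by $\theta(1-t)=\theta(t)^*$. The resulting curve is continuous. By (A.9), it satisfies $\Psi(\theta(t))=t\gamma$. It is smooth by the implicit function theorem, and its coordinates have positive derivatives. They map $(0,1)$ onto the $m$ intervals

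$$(-\infty,a_1),\ (a_1,a_2),\ \dots,\ (a_k,\infty).$$

For a continuous nondecreasing $\chi$ from $[0,1]$ onto itself, define

$$g_\chi(\theta_j(t))=2\pi(j+\chi(t))\quad(0\le j\le k),\qquad g_\chi(a_j)=2\pi j\quad(1\le j\le k).$$

Choose a sequence of smooth such functions $\chi_i$, each constant near 0 and near 1, so that the sets $\{\chi_i'>0\}$ cover $(0,1)$. Each $g_{\chi_i}$ is smooth and has a compactly supported derivative. Choose positive weights $c_i$ with sum 1, decreasing so fast that $g=\sum_ic_ig_{\chi_i}$ converges in every $C^r$ norm.

Then $g=g_\chi$ for the strictly increasing function $\chi=\sum_ic_i\chi_i$. So $g$ is smooth and strictly increasing, its derivatives are bounded, and $T(g)=m$. For $p\in\Pi_k$ and $0<t<1$,

$$\mathbf E\big[p(Z)\mathbf 1\{Y\le2\pi\chi(t)\}\big]=\Psi(\theta(t))(p)=t\,\gamma(p).$$

Hence $\mathbf E[h_l(Z)\mid Y]=0$ for $1\le l\le k=m-1$. By Theorem 1, $k^\star=m$. ∎

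### A.5 Proof of Theorem 3

*Proof of (A).* Rotate so that $\inf g=0$. For small $y>0$, the preimages of $y$ are $\theta_j(y)=g^{-1}(y+2\pi j)$, with $0\le j<T(g)$. For $j\ge1$, analyticity makes $\theta_j$ a convergent power series in $y^{1/s}$, for some common integer $s$. In contrast, $\theta_0(y)\to-\infty$ as $y\downarrow0$.

Suppose that $k^\star>2$. Apply (A.7) on a small arc $(0,y_1)$, with $F=1$ and $F=x$. It shows that $\phi(\theta_0)$ and $\theta_0\phi(\theta_0)$ are nonzero convergent power series in $y^{1/s}$. Their ratio tends to $-\infty$, so $\theta_0\sim-by^{-a}$ for some $a,b>0$. Then $\phi(\theta_0)$ vanishes faster than every power of $y$, which is impossible for such a series.

For (1.1), the function $\sin(g(z)/4)=z\sqrt{(1-e^{-z^2/2})/z^2}$ is analytic with values in $(-1,1)$, so $g$ is analytic. Also $e^{-z^2/2}=\cos^2(g(z)/4)$. The two preimages $\theta,\theta'$ of a nonzero angle therefore satisfy $\phi(\theta)+\phi(\theta')=\phi(0)$. Since $z\phi=-\phi'$, this gives $\mathbf E[Z\mid Y]=0$. ∎

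*Proof of (B), upper bound.* Suppose that $k^\star\ge2K$, with $K$ a large integer. Then almost every conditional law $\mathbf Q$ of $Z$ given $Y$ agrees with $\gamma$ on $\Pi_{2K-1}$. It is also supported on a set whose points are at least $2\pi/L$ apart.

We apply the classical separation argument. Let $a<b$ be consecutive zeros of $h_K$, and put $P=h_K/((x-a)(x-b))$. By orthogonality,
$$\int(x-a)(x-b)P^2\,d\mathbf Q=0,\qquad\text{while}\qquad\int P^2\,d\mathbf Q>0.$$
Hence $\mathbf Q([a,b])>0$.

By Sturm comparison, every subinterval of $[-1,1]$ of length $\pi/\sqrt K$ contains a zero of $h_K$. Take three consecutive gaps between zeros in $[-1,1]$. The first and third contain distinct atoms of $\mathbf Q$. So $2\pi/L\le3\pi/\sqrt K$, that is, $K\le9L^2/4$. ∎

*Proof of (B), construction.* It suffices to find, for large $L$, an analytic link with $g'=L(1+o(1))$ uniformly and $k^\star>k:=\lfloor L^2/12\rfloor$. Replacing $L$ by $L/2$ then gives the claim.

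Let $e_l(x)=\pi^{-1/4}h_l(\sqrt2x)e^{-x^2/2}$ and $\mathbf e=(e_0,\dots,e_k)^\top$. These functions are orthonormal in $L^2(\mathbb R)$ and span $\{p\phi:p\in\Pi_k\}$. They are eigenfunctions of the Fourier transform, and

$$|e_l(x)|\le\min\{1,2^le^{-x^2/4}\}.\tag{A.15}$$

Indeed, Cramér's inequality gives $|e_l|\le1$, which settles the case $x^2\le2l$. For larger $x^2$ we are beyond all zeros, and
$$h_l(\sqrt2x)^2\le(2x^2)^l/l!\le4^le^{x^2/2}.$$

The Fourier transform of $e_le_{l'}$ is a convolution. By (A.15), its modulus at frequency $s$ is at most $C4^ke^{-s^2/8}$. Put $H=2\pi/L$ and $u_j=u+jH$. Since $(\log4)/12<1/8$, Poisson summation gives

$$H\sum_{j\in\mathbb Z}\mathbf e(u_j)\mathbf e(u_j)^\top=I_{k+1}+O(e^{-cL^2}),\qquad\sum_{j\in\mathbb Z}\mathbf e(u_j)=\frac1H\int\mathbf e+\mathbf r'(u).$$

Here $\mathbf r$ is analytic and $H$-periodic, and both $\mathbf r$ and $\mathbf r'$ are $O(e^{-cL^2})$.

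For $\mathbf v\in\mathbb R^{k+1}$, define

$$\Gamma(u,\mathbf v)=\sum_{j\in\mathbb Z}\int_{u_j}^{u_j+\mathbf v^\top\mathbf e(u_j)}\mathbf e(x)\,dx.$$

The series converges locally uniformly for complex arguments, so $\Gamma$ is analytic. It is $H$-periodic in $u$, and
$$\Gamma(u,0)=0,\qquad H\,\partial_{\mathbf v}\Gamma(u,0)=I_{k+1}+O(e^{-cL^2}).$$
Its derivatives up to order two are $O(L^C)$ for $\|\mathbf v\|\le1$. This follows from (A.15) and the identity $e_l'=\sqrt{l/2}\,e_{l-1}-\sqrt{(l+1)/2}\,e_{l+1}$.

The contraction principle now gives a unique small solution $\mathbf v(u)$ of $\Gamma(u,\mathbf v)=-\mathbf r(u)$. It is analytic and $H$-periodic, and $\mathbf v=O(e^{-cL^2})$. Since $\partial_u\Gamma(u,0)=0$, implicit differentiation gives $\mathbf v'=O(e^{-cL^2})$ as well.

Thus $\Theta(u)=u+\mathbf v(u)^\top\mathbf e(u)$ is an analytic diffeomorphism of $\mathbb R$, with $\Theta'=1+o(1)$ uniformly. Differentiating the identity $\Gamma(u,\mathbf v(u))=-\mathbf r(u)$ yields

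$$\sum_{j\in\mathbb Z}(p\phi)(\Theta(u_j))\,\Theta'(u_j)=\gamma(p)/H,\qquad p\in\Pi_k.$$

Take $g=L\Theta^{-1}$. For every integer $r\ne0$, the substitution $z=\Theta(u)$ gives

$$\mathbf E\big[p(Z)e^{\iota rg(Z)}\big]=\frac{\gamma(p)}H\int_0^He^{\iota rLu}\,du=0.$$

Therefore $k^\star>k$. ∎

## References

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *Proceedings of STOC*.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *Proceedings of COLT*; arXiv:2403.05529.

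Diakonikolas, I. and Kane, D. M. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. *Proceedings of COLT*.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 12.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* 86, 316–327.

Pathak, R., Roy, A. and Chakraborty, T. (2026). ANGLE: Angular neural generative learning via engression. arXiv:2607.12833.

Shen, X. and Meinshausen, N. (2025). Engression: Extrapolation through the lens of distributional regression. *Journal of the Royal Statistical Society, Series B*; arXiv:2307.00835.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
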